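# The last note counts: exact policy improvement from a single rollout, and lazy orchestration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy improvement theorem requires exact values. We prove a Monte Carlo counterpart of it. One rollout suffices to update a policy so that its expected value does not decrease at any state, in every discounted Markov decision process and for every step size. The expected gain is at least the first-order gain of the noiseless update, and no variance term is subtracted. The rule credits a successful rollout to its first decision or, with a probability tied to the step size, to the last decision made at its starting state. No nontrivial rule that only looks at rewards has this property, however many rollouts it uses. We then study lazy orchestration of expert policies, in which only the current state is updated. We obtain last-iterate regret bounds at the square-root rate, in expectation and with high probability, for arbitrary adaptive sequences of updated states. They require no critic, no weighting of states and no simulator. In contrast, every potential-based strategy can be exponentially slow under lazy updates.

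## 1 INTRODUCTION

Policy iteration rests on a theorem of Howard [1960]: moving weight towards actions with positive advantage improves the value of all states at once. Because of this monotonicity, states may be updated in any order and at any frequencies. With estimated advantages the theorem no longer applies. The usual substitute bounds the expected gain by a first-order term minus a variance term, and the latter dominates when advantages are small.

This gap appears twice in the work of Jonckheere, Mignacco and Stoltz [2023], who combine $K$ expert policies by running an adversarial-learning strategy at each state. Their Comment 3 leaves open whether expected values are monotone, up to a truncation bias, once advantages are estimated. Their larger experiment (Appendix E.3) uses a *lazy* scheme, which updates only the state currently visited, and their theory does not cover it. Indeed, their proof adds up local regrets taken over the same rounds at all states, whereas a lazy scheme gives each state its own random set of rounds.

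**Contributions.** First, we show that no adversarial strategy fed with Monte Carlo returns is exactly monotone in expectation, unless it never moves (Theorem 1).

Second, we show that one more observation removes the obstruction: the identity of the last expert used at the starting state of the rollout. With it, every coordinate of the value function becomes a submartingale, for all step sizes (Theorem 2). This is our main result.

Third, we use optional stopping to transfer local regret bounds under lazy updates (Theorems 3–5). The updated states may be chosen by an adversary who sees the whole past. In expectation, only the states visited by an optimal orchestration need to be covered.

Finally, we prove that the lazy scheme with any potential can need exponentially many rounds, even with exact advantages and with all states updated frequently (Theorem 6).

**Literature review.** For a single state, rules whose expected payoff never decreases are classical. They are called absolutely expedient, and the main example is linear reward–inaction (Lakshmivarahan and Thathachar [1973], Börgers et al. [2004]). Wheeler and Narendra [1986] placed such an automaton at each state of an ergodic controlled chain and obtained asymptotic guarantees for small steps. Theorem 2 extends exact absolute expediency to Markov decision processes (MDPs); we know of no earlier extension of this kind.

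Improvement guarantees for sampled updates in MDPs rely on batches that grow as the advantage shrinks (Kakade and Langford [2002], Papini et al. [2022]). Mei et al. [2022] obtain improvement with one sampled state and action, but their MDP result uses exact value functions.

Q-learning is known to tolerate asynchronous updates (Tsitsiklis [1994], Even-Dar and Mansour [2003]). Monte Carlo methods are more fragile. Tsitsiklis [2002] proved convergence under uniform updates, while Chen [2026] and Oliviers and Vinnicombe [2026b] give counterexamples under non-uniform ones. Closest to us, Oliviers and Vinnicombe [2026a] prove asymptotic convergence when updates are uniform within each state, using monotonicity of the mean-field dynamics. Finite-time bounds are available for prescribed sampling distributions (Lan et al. [2023]) and under ergodicity and fast mixing (Kash et al. [2024]).

**Notation.** We consider an MDP with finite state space $\mathcal S$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$, and we set $H=1/(1-\gamma)$. There are $K\geqslant2$ expert policies, which we treat as actions. Following expert $k\in[K]$ for one step from $s$ gives a mean reward $r(s,k)$ and a next state drawn from $P(\cdot|s,k)$. Ordinary tabular MDPs correspond to one expert per action.

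Weights $q=(q(\cdot|s))_{s\in\mathcal S}$ over the experts define a stationary policy, with value function $V_q$ and advantage function $A_q(s,k)$. Its discounted state distribution from a state $x$ is denoted by $\mu_q^x$. Proofs use the normalized quantities $v_q=(1-\gamma)V_q\in[0,1]$ and

$$a_q(s,k)=(1-\gamma)A_q(s,k)=(1-\gamma)r(s,k)+\gamma\sum_{s'}P(s'|s,k)\,v_q(s')-v_q(s)\in[-1,1].$$

We fix optimal weights $q^\star$ that select a single expert $k^\star(s)$ at each state. We write $V^\star$, $v^\star$, $P^\star$ and $\mu_\star^x$ for their values, transition matrix and discounted state distribution.

## 2 SETTING AND OBJECTIVES

An *episode* from $s$ under $q$ is generated as follows. The first expert is drawn from a prescribed distribution, and the later ones are drawn according to $q$. After each step, the episode stops with probability $1-\gamma$. It is then declared a *success* with probability equal to the last reward observed.

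An episode lasts $H$ steps on average. Given that its first expert is $k$, it succeeds with probability $v_q(s)+a_q(s,k)$. This representation of values is standard; see, e.g., Toussaint and Storkey [2006].

> **Box A: Lazy orchestration**
>
> *Initialization:* uniform weights $q_0$.
>
> *For rounds* $t=0,1,2,\dots$:
> 1. A state $s_t$ is selected, in any way that depends on the past.
> 2. The learner runs one episode from $s_t$ under $q_t$.
> 3. The learner forms $q_{t+1}$ by changing the weights at $s_t$ only.
>
> *Goal:* make the regret $V^\star-V_{q_T}$ small.

The sequence $(s_t)$ is called the *schedule*. We denote by $\mathcal F_t$ the information available when episode $t$ starts, which includes $s_t$ and $q_t$. Stopping times refer to this filtration. We abbreviate $v_t=v_{q_t}$ and $a_t=a_{q_t}$.

**Comment 1.** If $s_{t+1}$ is the state reached at the end of episode $t$, then Box A runs along one trajectory of the system, without resets. The episodes are then only a way of cutting this trajectory into pieces.

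### On rules that only look at rewards

Fix a state $s$ and weights $q$. A *reward-based rule* runs simulations from $s$, choosing their first experts, policies and lengths adaptively and possibly at random. It observes the rewards, but neither the states met nor the experts drawn after the first step. It halts almost surely and outputs weights $q'$ that agree with $q$ outside $s$.

An update of one state in Jonckheere et al. [2023, Section 5] is of this form, for any adversarial strategy and any past. So is a rule that tests a candidate policy by simulation before accepting it.

**Theorem 1.** *Let $K=2$, $|\mathcal S|=3$ and $\gamma\in(0,1)$. Suppose that a reward-based rule satisfies $\mathbb E[V_{q'}(s)]\geqslant V_q(s)$ in every MDP. Then $q'=q$ almost surely in every MDP with rewards in $\{0,1\}$.*

The proof is in Appendix A.

## 3 POLICY IMPROVEMENT FROM A SINGLE EPISODE

### 3.1 The rule and its guarantee

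> **Box B: First-or-last update at state $s$**
>
> *Parameters:* a step size $\eta\in(0,1)$ and a distribution $p$ on $[K]$ with full support.
>
> 1. With probability $1-\eta$, run an episode from $s$ whose first expert is drawn from $p$. Let $k$ be this **first** expert.
> 2. Otherwise, run an episode from $s$ whose first expert is drawn from $q(\cdot|s)$. Let $k$ be the **last** expert used at $s$ during the episode.
> 3. If the episode is a success, set
> $$q'(j|s)\ \propto\ q(j|s)\big((1-\eta)p_k+\eta\,\mathbf 1\{j=k\}\big).$$
> If not, set $q'=q$.

**Example 1 (exponential weights).** Take $p$ uniform and $\eta=\beta/(K+\beta)$, where $\beta>0$. A success multiplies the weight of expert $k$ by $1+\beta$, before normalization.

**Example 2 (on-policy updates).** Take $p=q(\cdot|s)$. A success replaces $q(\cdot|s)$ by $(1-\eta)q(\cdot|s)+\eta\delta_k$. If $s$ cannot be revisited, the first and last experts coincide and we recover linear reward–inaction.

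**Theorem 2 (Monte Carlo policy improvement).** *For every MDP, all $q$, $s$, $\eta$ and $p$, and every state $x$, the weights $q'$ of Box B satisfy*

$$\mathbb E\big[V_{q'}(x)\big]-V_q(x)\ \geqslant\ \eta\,\mu_q^x(s)\sum_{k\in[K]}q(k|s)\,A_q(s,k)^2\ \geqslant\ 0. \tag{1}$$

*If in addition $b>0$ is such that $\eta\,q(k|s)\leqslant b(1-\eta)p_k$ for all $k$, then*

$$\mathbb E\left[\exp\left(-\frac{V_{q'}(x)-V_q(x)}{bH^2}\right)\right]\leqslant1. \tag{2}$$

*In Example 1, one may take $b=\beta$.*

The middle term of (1) is the first-order term in $\eta$ of the gain made by the noiseless update $q'(k|s)\propto q(k|s)\exp(\eta\,a_q(s,k))$.

**Corollary 1.** *Run Box A with the update of Box B, under any schedule, with $\mathcal F_t$-measurable parameters.*

*(a) For every $x$, the process $V_{q_t}(x)$ is a submartingale.*

*(b) If the condition for (2) holds at all rounds with the same $b$, then for every $x$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
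$$\inf_{t\geqslant0}V_{q_t}(x)\geqslant V_{q_0}(x)-bH^2\ln(1/\delta).$$

*(c) Suppose that the $n$-th update of each state uses Example 1 with parameter $\beta_n\in(0,1]$, where $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Then $V_{q_t}\to V^\star$ almost surely on the event that all states are updated infinitely often.*

Part (a) is (1). Part (b) follows from (2) and the maximal inequality for nonnegative supermartingales, in the spirit of the bounds of Norman [1968] for one automaton. Part (c) is proved in Appendix B.1.

### 3.2 Proof of Theorem 2

**Preparation.** Fix $s$ and write $q_k=q(k|s)$, $a_k=a_q(s,k)$ and $v=v_q(s)$. For an episode from $s$ with first expert $k$, let

$$e_k=\mathbb P(\text{no further decision is made at }s),\qquad w_k=\mathbb P(\text{no further decision is made at }s,\text{ and success}).$$

Then $0\leqslant w_k\leqslant e_k$ and $1/H\leqslant e_k\leqslant1$. Let $h(x)$ be the probability that an episode from $x$, run entirely under $q$, makes a decision at $s$. None of $e_k$, $w_k$ and $h(x)$ depends on $q(\cdot|s)$. Set $\bar e=\sum_kq_ke_k$.

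The next lemma is a standard renewal decomposition; compare the line theorem of Dadashi et al. [2019].

**Lemma 1.** *We have $a_k=w_k-ve_k$ and $h(x)/\bar e=H\mu_q^x(s)$. If $q'$ agrees with $q$ outside $s$, then*

$$v_{q'}(x)-v_q(x)=h(x)\,\frac{\sum_jq'(j|s)\,a_j}{\sum_jq'(j|s)\,e_j}. \tag{3}$$

*Proof.* The Markov property at the next decision made at $s$ gives $v+a_k=w_k+(1-e_k)v$, which is the first identity. Since $\sum_kq_ka_k=0$, we get $v=\sum_kq_kw_k/\sum_kq_ke_k$. The same formula holds for $q'$, with the same $w$ and $e$. Subtracting proves (3) for $x=s$.

For general $x$, the value $v_q(x)$ is the sum of $h(x)v_q(s)$ and of the probability of succeeding without any decision at $s$. The latter does not depend on $q(\cdot|s)$, which proves (3).

Finally, $h(x)/\bar e$ and $H\mu_q^x(s)$ both equal the expected number of decisions made at $s$ in an episode from $x$. □

**Proof of the first part of Theorem 2.** Let $\Delta=v_{q'}(s)-v$, and set

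$$c_k=(1-\eta)p_k,\qquad Z_k=c_k\bar e+\eta\,q_ke_k .$$

By (3) and $\sum_jq_ja_j=0$, a success credited to expert $k$ gives $\Delta$ the value

$$\Delta_k=\frac{\eta\,q_ka_k}{Z_k}. \tag{4}$$

Let $\pi_k$ be the probability of such a success. An episode of step 2 returns to $s$ some number $i\geqslant0$ of times before leaving for good. It therefore succeeds with last expert $k$ with probability $\sum_i(1-\bar e)^iq_kw_k=q_kw_k/\bar e$. Using $w_k=ve_k+a_k$, we obtain

$$\pi_k=c_k(v+a_k)+\eta\,\frac{q_kw_k}{\bar e}=\frac{v\,Z_k}{\bar e}+a_k\,\frac{c_k\bar e+\eta q_k}{\bar e}. \tag{5}$$

The factor $Z_k$ in (5) cancels the denominator of (4):

$$\mathbb E[\Delta]=\sum_k\pi_k\Delta_k=\frac{\eta v}{\bar e}\underbrace{\sum_kq_ka_k}_{=0}+\frac{\eta}{\bar e}\sum_kq_ka_k^2\,\frac{c_k\bar e+\eta q_k}{Z_k}\ \geqslant\ \frac\eta{\bar e}\sum_kq_ka_k^2, \tag{6}$$

where the inequality uses $e_k\leqslant1$. By Lemma 1, $V_{q'}(x)-V_q(x)=Hh(x)\Delta$ and $h(x)/\bar e=H\mu_q^x(s)$. Since $A_q=Ha_q$, this proves (1).

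**Proof of the second part of Theorem 2.** The assumption gives $\eta q_k/Z_k\leqslant b/\bar e\leqslant bH$, so that $|\Delta|\leqslant bH$. The first expression in (5), together with $v+a_k\leqslant1$ and $w_k\leqslant e_k$, gives $\pi_k\leqslant Z_k/\bar e$. Hence, by (6),

$$\mathbb E[\Delta^2]\leqslant\frac\eta{\bar e}\sum_kq_ka_k^2\,\frac{\eta q_k}{Z_k}\leqslant bH\,\mathbb E[\Delta].$$

The variable $X=h(x)\Delta/(bH)$ thus satisfies $|X|\leqslant1$ and $\mathbb E[X^2]\leqslant\mathbb E[X]$. The inequality $\exp(-X)\leqslant1-X+X^2$ now yields (2). □

**Comment 2.** The cancellation has a Bayesian explanation. The value $v$ is not linear in $q(\cdot|s)$, but it is linear in the law $m_k=q_ke_k/\bar e$ of the last expert. The index $k$ of Box B is a noisy report of a draw from $m$: it is truthful with probability $\eta$ and drawn from $p$ otherwise. Step 3 applies Bayes' rule for this report to $m$, although the learner does not know $m$. Posteriors average to the prior, so the noise is harmless. Updating only after successes adds the positive drift.

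## 4 LAZY POLICY ORCHESTRATION

### 4.1 Definition and analysis of the strategy

We combine Example 1 with the fixed-share step of Herbster and Warmuth [1998].

> **Box C: Lazy exponential weights with first-or-last credit**
>
> *Parameters:* $\beta\in(0,1]$ and $0\leqslant\alpha\leqslant\beta^2/(8K)$.
>
> *At each round $t$ of Box A:*
> 1. Apply Box B at $s_t$, with $p$ uniform and $\eta=\beta/(K+\beta)$, to obtain $q'$.
> 2. Set $q_{t+1}(\cdot|s_t)=(1-\alpha)\,q'(\cdot|s_t)+\alpha/K$.

Note that $\eta\geqslant\beta/(2K)$, and hence $2\alpha\leqslant\eta\beta/2$.

**Preparation.** *First*, we need a regret bound on random intervals.

**Lemma 2.** *For all bounded stopping times $\sigma\leqslant\tau$ and all $s$ and $k$,*

$$\mathbb E\Bigg[\sum_{\sigma\leqslant t<\tau}\mathbf 1\{s_t=s\}\big(a_t(s,k)-2\beta\big)\Bigg]\leqslant\frac1\eta\,\mathbb E\left[\ln\frac1{q_\sigma(k|s)}\right].$$

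*Proof.* Let $Y_t=\ln q_t(k|s)\leqslant0$. This process only moves when $s_t=s$. At such a round, (5) holds with $c_j=\eta/\beta$ for all $j$. Therefore

$$\pi_k\ln(1+\beta)\geqslant\eta(v+a_k)(1-\beta/2)\qquad\text{and}\qquad\sum_j\pi_j\ln(1+\beta q_j)\leqslant\beta\sum_j\pi_jq_j\leqslant\eta v(1+\beta).$$

The expected change of $Y_t$ in step 1 is the difference of the two left-hand sides, so it is at least $\eta(a_k-3\beta/2)$. Step 2 adds at least $\ln(1-\alpha)\geqslant-2\alpha\geqslant-\eta\beta/2$. Thus

$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\geqslant\eta\,\mathbf 1\{s_t=s\}\big(a_t(s,k)-2\beta\big). \tag{7}$$

Summing over $\sigma\leqslant t<\tau$ and using $Y_\tau\leqslant0$ concludes the proof. □

*Second*, we compare values at different random times. Let $u_t=v^\star-v_t\in[0,1]^{\mathcal S}$. By (3), step 2 of Box C lowers normalized values by at most $\alpha H$. By Theorem 2, for every $x$,

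$$u_t(x)-\alpha Ht\quad\text{and}\quad\exp\left(\frac{u_t(x)-\alpha Ht}{\beta H}\right)\quad\text{are supermartingales.} \tag{8}$$

Consider bounded stopping times $0=T_0\leqslant T_1\leqslant\dots\leqslant T_L$, and a constant $\zeta\geqslant\alpha HT_L$. The rounds $T_{\ell-1}\leqslant t<T_\ell$ form *phase* $\ell$. Let $N_\ell(s)$ be the number of updates of $s$ in this phase, and let $U_\ell=\mathbb E[u_{T_\ell}]$.

Bellman's equation for $q^\star$ gives $a_t(s,k^\star(s))=u_t(s)-\gamma(P^\star u_t)(s)$. By (8) and optional stopping, every stopping time $\tau$ with $T_{\ell-1}\leqslant\tau\leqslant T_\ell$ satisfies $\mathbb E[u_\tau]\geqslant U_\ell-\zeta$ and $\mathbb E[u_\tau]\leqslant U_{\ell-1}+\zeta$. Consequently,

$$U_\ell(s)-\gamma(P^\star U_{\ell-1})(s)\leqslant\mathbb E\big[a_\tau(s,k^\star(s))\big]+2\zeta. \tag{9}$$

The left-hand side does not involve $\tau$. This is what allows each state to use its own update times.

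**Warm-up: at most one update per phase.** This case arises, for instance, when the learner updates each state only at its first opportunity within a window of time.

**Theorem 3.** *Suppose that $N_\ell(s)\leqslant1$ for all $\ell$ and $s$, and that $L\geqslant K\ln K$. Run Box C with $\alpha=0$ and $\beta=\sqrt{(K\ln K)/L}$. Then for every $x$,*

$$V^\star(x)-\mathbb E\big[V_{q_{T_L}}(x)\big]\leqslant H^2\left(5\sqrt{\frac{K\ln K}L}+\sum_s\mu_\star^x(s)\max_\ell\mathbb P\big(N_\ell(s)=0\big)\right).$$

*Proof.* Apply (9) with $\zeta=0$, taking for $\tau$ the time at which $s$ is updated in phase $\ell$, or $T_\ell$ if there is none. Sum over $\ell$. Lemma 2 controls the phases with an update, and the bound $a_\tau\leqslant1$ controls the others:

$$\sum_{\ell=1}^L\big(U_\ell-\gamma P^\star U_{\ell-1}\big)(s)\leqslant\frac{\ln K}\eta+2\beta L+L\max_\ell\mathbb P\big(N_\ell(s)=0\big).$$

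Let $\bar U=(U_1+\dots+U_L)/L$. We have $U_0+\dots+U_{L-1}\leqslant1+L\bar U$, as well as $1/L\leqslant\beta$ and $(\ln K)/(\eta L)\leqslant2\beta$. Hence

$$\big((I-\gamma P^\star)\bar U\big)(s)\leqslant5\beta+\max_\ell\mathbb P\big(N_\ell(s)=0\big).$$

The matrix $(I-\gamma P^\star)^{-1}$ has nonnegative entries $H\mu_\star^x(s)$, and $U_L\leqslant\bar U$ by (8). Multiplying by $H$ to undo the normalization gives the claim. □

**Analysis in expectation.** We now drop all assumptions on the schedule. Given a number of rounds $T$, we set

$$\alpha=\frac{\beta^2}{8KHT}\qquad\text{and}\qquad\Lambda=\ln\frac K\alpha=\ln\frac{8K^2HT}{\beta^2}. \tag{10}$$

**Theorem 4 (control in expectation).** *Run Box C with (10), under any schedule. For all stopping times $0=T_0\leqslant\dots\leqslant T_L=T$, all positive integers $(n_s)_{s\in\mathcal S}$ and every $x$,*

$$V^\star(x)-\mathbb E\big[V_{q_T}(x)\big]\leqslant H\gamma^L+H^2\left(3\beta+\sum_s\mu_\star^x(s)\min\left\{1,\ \frac{2K\Lambda}{\beta n_s}+\max_\ell\mathbb P\big(N_\ell(s)<n_s\big)\right\}\right).$$

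The phases and the integers $n_s$ only serve the analysis, and the learner does not know them. No upper bound on $N_\ell(s)$ is required.

*Proof.* We may take $\zeta=2\alpha HT\leqslant\beta/2$. Fix $s$ and $\ell$. For $j\leqslant n_s$, let $\tau_j$ be the time of the $j$-th update of $s$ in phase $\ell$, or $T_\ell$ if there is none. Since $s_t$ is $\mathcal F_t$-measurable, each $\tau_j$ is a stopping time.

All weights are at least $\alpha/K$. We apply Lemma 2 between $T_{\ell-1}$ and $\min\{\tau_{n_s}+1,T_\ell\}$, and bound by $1$ the terms with $j>N_\ell(s)$:

$$\sum_{j=1}^{n_s}\mathbb E\big[a_{\tau_j}(s,k^\star(s))\big]\leqslant\frac\Lambda\eta+2\beta n_s+n_s\,\mathbb P\big(N_\ell(s)<n_s\big).$$

We now average (9) over $\tau_1,\dots,\tau_{n_s}$. Since the left-hand side of (9) is also at most $1$, we get

$$U_\ell\leqslant\gamma P^\star U_{\ell-1}+f,\qquad\text{where}\quad f(s)=3\beta+\min\left\{1,\ \frac{2K\Lambda}{\beta n_s}+\max_{\ell'}\mathbb P\big(N_{\ell'}(s)<n_s\big)\right\}.$$

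By induction, $U_L\leqslant\gamma^L+(I-\gamma P^\star)^{-1}f$. Multiplying by $H$ gives the claim. □

If every state is updated at least $n\geqslant K$ times in each phase, the choice $\beta=\sqrt{K/n}$ gives a regret of at most

$$(3+2\Lambda)\,H^2\sqrt{K/n}+H\gamma^L. \tag{11}$$

The next example only assumes partial coverage.

**Example 3 (one trajectory).** Fix $x$. Suppose that, for some integer $W\geqslant1$ and some $C\geqslant1$,

$$\mathbb P\big(s\in\{s_{t+1},\dots,s_{t+W}\}\mid\mathcal F_t\big)\geqslant\mu_\star^x(s)/C\qquad\text{for all }s\text{ and }t.$$

Take phases of $BW+1$ rounds. For a state with $\mu_\star^x(s)>0$, the count $N_\ell(s)$ dominates a binomial variable with mean $\nu_s=B\mu_\star^x(s)/C$. With $n_s=\lceil\nu_s/2\rceil$, Chebyshev's inequality gives $\mathbb P(N_\ell(s)<n_s)\leqslant4/\nu_s$. The sum over $s$ in Theorem 4 is then at most $8K\Lambda C|\mathcal S|/(\beta B)$.

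For $\varepsilon\in(0,1]$, choose $\beta=\varepsilon/(6H^2)$, $L=\lceil H\ln(4H/\varepsilon)\rceil$, and $B$ of order $K\Lambda C|\mathcal S|H^4/\varepsilon^2$. Up to logarithmic factors, $WC|\mathcal S|KH^5/\varepsilon^2$ episodes suffice for an expected regret of at most $\varepsilon$ at $x$.

**Analysis in high probability.** Let $\delta\in(0,1)$ and

$$n=\lceil2K\Lambda/\beta^2\rceil,\qquad L=\lceil H\ln(2/\beta)\rceil,\qquad J=\lceil\log_2(2|\mathcal S|/\delta)\rceil.$$

We now end a phase as soon as every state has been updated at least $n$ times in it.

**Theorem 5 (high-probability control).** *Run Box C with (10), under any schedule. With probability at least $1-\delta$, at all times $t\leqslant T$ by which $JL$ phases have been completed,*

$$\max_{x\in\mathcal S}\big(V^\star(x)-V_{q_t}(x)\big)\leqslant H^2\beta\left(11+\ln\frac{2|\mathcal S|}\delta\right).$$

The proof is in Appendix B.2.

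### 4.2 Comparison to Jonckheere et al. [2023]

Their Theorems 2 and 3 control Cesàro averages. They use a simulator, which gives all states the same chance of being updated and then tries every action. Theorem 3 has the same dependence on the horizon, but it controls the last iterate, has no bias term, and allows an adaptive order of updates. The factor $\sqrt K$ is the price of one rollout per update, and it is needed even for bandits (Bubeck et al. [2011]).

Theorems 4 and 5 have no analogue for their lazy scheme. Recall that a potential-based strategy uses weights proportional to $\Phi_t(R_k)$. Here $\Phi_t\geqslant0$ is non-decreasing, and $R_k$ is the cumulative advantage of expert $k$ over the past updates of the state. If all these terms vanish, we take uniform weights.

**Theorem 6.** *For every $m\geqslant6$, there exist an MDP with $m+2$ states, $K=2$ and $H=2m$, and a deterministic schedule with the following properties. The schedule consists of sweeps, each of which updates every state between $1$ and $4m^2$ times. For every potential-based strategy fed with exact advantages, the regret at one of the states stays at least $H/8$ during the first $2^{(1-o(1))m}$ sweeps.*

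The proof is in Appendix C. By (11), Box C achieves a small regret on the same instance within polynomially many sweeps.

Our results have three limitations. First, arbitrary schedules cost about $H$ times more updates than those of Theorem 3, and we do not know whether this is necessary. Second, methods that use individual transitions have a better dependence on the horizon under their own sampling assumptions (Li et al. [2024], Barua and Khodadadian [2026]). Third, the bounds concern the learned weights, and not the rewards collected while exploring.

## References

A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.

T. Börgers, A.J. Morales, and R. Sarin. Expedient and monotone learning rules. *Econometrica*, 72, 2004.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412, 2011.

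Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, and M.G. Bellemare. The value function polytope in reinforcement learning. In *ICML*, 2019.

E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5, 2003.

M. Herbster and M.K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

R.A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

M. Jonckheere, C. Mignacco, and G. Stoltz. Symphony of experts: orchestration with adversarial insights in reinforcement learning. arXiv:2310.16473v1, 2023. Revised as "Policy optimization via Adv2: adversarial learning on advantage functions", *TMLR*, 2025.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

I.A. Kash, L. Reyzin, and Z. Yu. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. In *ALT*, 2024.

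S. Lakshmivarahan and M.A.L. Thathachar. Absolutely expedient learning algorithms for stochastic automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 3, 1973.

G. Lan, Y. Li, and T. Zhao. Block policy mirror descent. *SIAM Journal on Optimization*, 33, 2023.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 201, 2023.

G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024.

J. Mei, W. Chung, V. Thomas, B. Dai, C. Szepesvári, and D. Schuurmans. The role of baselines in policy gradient optimization. In *NeurIPS*, 2022.

M.F. Norman. On the linear model with two absorbing barriers. *Journal of Mathematical Psychology*, 5, 1968.

O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026a.

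O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026b.

M. Papini, M. Pirotta, and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 111, 2022.

M. Toussaint and A. Storkey. Probabilistic inference for solving discrete and continuous state Markov decision processes. In *ICML*, 2006.

J.N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

J.N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3, 2002.

R.M. Wheeler and K.S. Narendra. Decentralized learning in finite Markov chains. *IEEE Transactions on Automatic Control*, 31, 1986.

# Supplementary material

- Appendix A proves Theorem 1.
- Appendix B proves Corollary 1(c) and Theorem 5.
- Appendix C proves Theorem 6.

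## A REWARD-BASED RULES ARE NOT MONOTONE

The states are $s$, $1$ and $2$. Fix $e_1,e_2\in[1-\gamma,1]$. At $s$, expert $k$ earns a Bernoulli reward with mean $\rho_k$. It stays at $s$ with probability $(1-e_k)/\gamma$ and otherwise moves to state $k$. State $k$ is absorbing and pays Bernoulli rewards with mean $\rho_k$ under both experts. The numbers $e_k$ are then those of Section 3.2, and $w_k=\rho_ke_k$.

For $|\xi|\leqslant(1-\gamma)/2$, take

$$\rho_1=\frac12+\frac{\xi q_2}{e_1},\qquad\rho_2=\frac12-\frac{\xi q_1}{e_2}.$$

Then $v=1/2$ and $(a_1,a_2)=\xi\,(q_2,-q_1)$. With $z=q'(1|s)-q_1$, identity (3) and the assumption give

$$\xi\;\mathbb E_\xi\left[\frac z{\bar e+(e_1-e_2)z}\right]\geqslant0.$$

The denominator is at least $1-\gamma$, so the integrand is bounded.

For $\xi=0$, the rewards are independent fair bits. The law $\mathbb P_0$ of $z$ therefore does not depend on $(e_1,e_2)$. Given the internal randomness of the rule, each finite transcript has a probability that is continuous in $\xi$. Since the rule halts almost surely, Scheffé's lemma shows that the law of $z$ tends to $\mathbb P_0$ in total variation as $\xi\to0$. Letting $\xi\to0$ from both sides, we get

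$$\mathbb E_0\left[\frac z{\bar e+(e_1-e_2)z}\right]=0.$$

The choice $e_1=e_2=1$ gives $\mathbb E_0[z]=0$. The choice $e_1=1$, $e_2=1-\gamma$ then gives

$$0=\mathbb E_0\left[\frac z{\bar e}-\frac z{\bar e+\gamma z}\right]=\mathbb E_0\left[\frac{\gamma z^2}{\bar e(\bar e+\gamma z)}\right],$$

so that $z=0$ almost surely under $\mathbb P_0$. Every finite sequence of bits has positive probability under fair coin tossing. Hence $z=0$ almost surely whenever the rewards lie in $\{0,1\}$. □

## B OMITTED PROOFS OF SECTIONS 3 AND 4

### B.1 Proof of Corollary 1(c)

The bounded submartingales $v_t(x)$ converge almost surely, to $v_\infty(x)$ say. Since $a_t$ is a fixed affine function of $v_t$, it also converges, to a limit $a_\infty$.

Fix $s$ and $k$, and let $B_n=\beta_1+\dots+\beta_n$. The $n$-th update of $s$ changes $Y_t=\ln q_t(k|s)$ by at most $\beta_n$ in absolute value. Let $D_n$ be this change minus its conditional mean, with $D_n=0$ if the update never occurs. Since $\sum_n\beta_n^2/B_n^2\leqslant\sum_n\beta_n/B_n^2<\infty$, the martingale $\sum_nD_n/B_n$ converges almost surely. By Kronecker's lemma, $D_1+\dots+D_n=o(B_n)$.

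Suppose that $s$ is updated infinitely often and that $a_\infty(s,k)>0$. Inequality (7) concerns a single round, so it applies with $\alpha=0$ and $\beta=\beta_n$. It shows that the conditional mean of the $n$-th change is eventually at least $\beta_na_\infty(s,k)/(4K)$. Then $Y_t\to+\infty$, which contradicts $Y_t\leqslant0$.

On the event considered we thus have $a_\infty\leqslant0$. In particular $(I-\gamma P^\star)(v^\star-v_\infty)\leqslant0$, which gives $v_\infty\geqslant v^\star$ and hence $v_\infty=v^\star$. □

### B.2 Proof of Theorem 5

If $JLn|\mathcal S|>T$, the statement is void. Otherwise, replace the schedule from round $T$ onwards by a cyclic one. This leaves $q_0,\dots,q_T$ unchanged and ensures that $T_{JL}\leqslant2T$. The value $\zeta=2\alpha HT\leqslant\beta/2$ is therefore still valid.

Fix $x$ and $j\leqslant J$. The proof of Theorem 4 applies conditionally on $\mathcal F_{T_{(j-1)L}}$, with $n_s=n$ and no missing updates. It gives

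$$\mathbb E\big[u_{T_{jL}}(x)\mid\mathcal F_{T_{(j-1)L}}\big]\leqslant\gamma^L+4H\beta\leqslant5H\beta.$$

Let $\sigma$ be the first time at which $u_t(x)\leqslant10H\beta$. Applying Markov's inequality $J$ times gives $\mathbb P(\sigma>T_{JL})\leqslant2^{-J}\leqslant\delta/(2|\mathcal S|)$.

We then apply the maximal inequality to the second supermartingale in (8), started at time $\sigma$. Except with probability $\delta/(2|\mathcal S|)$,

$$u_t(x)\leqslant10H\beta+\zeta+H\beta\ln\frac{2|\mathcal S|}\delta\qquad\text{for all }t\text{ with }\sigma\leqslant t\leqslant2T.$$

A union bound over $x$ and multiplication by $H$ conclude the proof. □

## C POTENTIAL-BASED STRATEGIES UNDER LAZY UPDATES

We use a chain along which delays multiply, as Li et al. [2023] did for softmax policy gradient.

**The MDP.** The states are $0,1,\dots,m$ and $\partial$, and $\gamma=1-1/(2m)$. States $0$ and $\partial$ are absorbing. State $0$ pays reward $1$, and all other rewards are $0$. Let $\theta_i=i/(2m)$. At a state $i\geqslant1$:

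- expert 1 moves to $i-1$;
- expert 2 moves to $0$ with probability $\gamma^{i-1}\theta_i$, and to $\partial$ otherwise.

The quantities $y_i=\gamma^{-i}v_q(i)$ lie in $[0,1]$ and satisfy

$$y_0=1,\qquad y_i=\theta_i+q(1|i)\,(y_{i-1}-\theta_i).$$

Always choosing expert 1 gives $y_i=1$ for all $i$.

**Two observations.** The advantages of the two experts at $i$ differ by $\gamma^i(y_{i-1}-\theta_i)$. Let $G_i$ be the sum of $y_{i-1}-\theta_i$ over the past updates of $i$. Since potentials are non-decreasing, $G_i\leqslant0$ implies $q(1|i)\leqslant1/2$.

Let $d=\lceil\log_2(4m)\rceil$, so that $d<m$. If $G_j\leqslant0$, then $(y_j-\theta_j)_+\leqslant\frac12(y_{j-1}-\theta_{j-1})_+$. Therefore, for $i>d$,

$$G_{i-d},\dots,G_{i-1}\leqslant0\quad\Longrightarrow\quad y_{i-1}-\theta_i\leqslant2^{-d}-\frac1{2m}\leqslant-\frac1{4m}. \tag{12}$$

**The schedule.** Let $M=\lfloor m/d\rfloor-1$. For $\ell=0,\dots,M$, stage $\ell$ consists of $m^\ell$ sweeps. Each sweep treats the states in the order $m,m-1,\dots,0,\partial$. It updates each state $i>(\ell+1)d$ exactly $4m^2$ times, and every other state once.

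**Induction.** We claim that at the end of stage $\ell$, we have $G_i\leqslant-m^{\ell+1}$ for all $i>(\ell+1)d$.

In stage $0$, a state $i>d$ is updated while all lower states still have $G_j=0$. The claim then follows from (12).

Now let $\ell\geqslant1$. The states with $\ell d<i\leqslant(\ell+1)d$ start stage $\ell$ with $G_i\leqslant-m^\ell$. They receive $m^\ell$ increments, each at most $1$, so they keep $G_i\leqslant0$ throughout the stage. By induction on $i$ and (12), every state $i>(\ell+1)d$ then receives only increments of at most $-1/(4m)$. There are $4m^{\ell+2}$ of them, which proves the claim.

**Conclusion.** Since $m>Md$, the argument above shows that $G_m\leqslant0$ throughout stages $0$ to $M$. During this time $y_m\leqslant3/4$, and so

$$V^\star(m)-V_q(m)\geqslant H\gamma^m/4\geqslant H/8.$$

These stages contain at least $m^M=2^{(1-o(1))m}$ sweeps. □
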